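# Uniform Sets Govern Learning by Distances in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student looks for a hidden vertex in a known graph. In the Learning By Distances (LBD) model it asks for approximate distances to the target. In the Relative Distances (RD) model it asks which of two vertices is closer. Fraiman and Ben-David bounded the number of queries from below by the size $U$ of the largest *uniform set*. We prove a converse: in graphs that exclude a fixed minor, with arbitrary degrees and edge lengths, every class of $N$ vertices is learnable by $O(U\log N/\log U)$ distance queries. For an inaccurate teacher, $U$ is measured at a constant multiple of its tolerance. The bound is tight, and a family of graphs satisfies it only if it excludes a minor.

We then compare the two models on unweighted graphs. On planar graphs and on graphs of bounded genus, comparisons are within a logarithmic factor of exact distances, and we determine the largest possible gap up to a constant. On graphs of treewidth four, comparisons can be exponentially weaker.

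## 1 Introduction

Learning by distances is due to Ben-David, Itai and Kushilevitz [BIK]. Fraiman and Ben-David [FB] asked which parameters govern its complexity. Besides the entropy of the concept class, they found one obstruction to fast learning. This is a *uniform set*: a set of concepts of which all but one look alike from any given point. They also introduced the RD model, and showed that on a path it is slower than LBD by a logarithmic factor.

Their work leaves two questions. Are entropy and uniform sets the only obstructions? And how much can be lost by replacing distances with comparisons? We answer both for graph metrics. Write

$$\Phi(u,N)=\frac{u\,\log (N+1)}{\log (u+1)} .$$

In section 4 we show that in graphs with an excluded minor, the $(\epsilon,\delta)$-complexity of every concept class $C$ satisfies

$$U_{\epsilon,2\delta}(C)\ \le\ LBD_{\epsilon,\delta}(C)\ \le\ O\big(\Phi(U_{\epsilon,8\delta}(C),|C|)\big).$$

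In every other family of graphs, suitable edge lengths give classes with $U\le3$ that need $|C|/2$ queries.

In section 5 we prove the corresponding theorem for the RD model. There the obstruction is a set that becomes uniform once an offset is subtracted from the distances to each concept.

In section 6 we compare the models on $n$-vertex graphs with unit edge lengths. If $G$ is planar or has bounded genus, then

$$LBD(G)/2\ \le\ RD(G)\ \le\ O\big(\Phi(LBD(G),n)\big).$$

Trees attain the upper bound for every order of magnitude of $LBD(G)$. This result does not extend to all excluded minors. We construct graphs of treewidth four with $LBD(G)=O(\log n)$ and $RD(G)=\Omega(\sqrt{n/\log n})$.

The proofs examine a position in which no query splits the remaining candidates well, so that every vertex has a typical distance to them. Candidates that are *closer* than typical lie in balls, and known methods pack and cover balls in minor-free graphs. The main new step is that almost no candidate is much *farther* than typical from any vertex at all. For comparisons we must also show that differences too rare to detect on any one edge cannot accumulate along a long path.

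Exact distance queries have since been studied under the name *sequential metric dimension* [Se], with results on trees and computational hardness [BMM] and on random graphs [OT]. Relative versions appear in [BMM] and [DGP], and [MN] study the limiting accuracy of approximate distance queries. The general upper bounds that we know for graphs depend on the maximum degree $\Delta$. The median rule of [EKS] gives $O(\Delta\log n)$ queries in both models, and $O(\Delta\log n/\log\Delta)$ suffice on trees [EKS]. The degree can be exponentially larger than the true complexity, as it is in theorem 7, whereas $U$ is always a lower bound.

Bounds of the shape $\Phi$ go back to Moshkov and to Hegedüs [He]. They use the extended teaching dimension, a covering parameter which uniform sets do not control in general. For boolean functions, the closest analogue of our first result is the characterization of statistical query learning by nearly uncorrelated sets [BFJ].

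## 2 Preliminaries

Let $G=(V,E)$ be a finite connected undirected graph with positive edge lengths and shortest-path metric $d$. The student knows $G$ and a nonempty concept class $C\subseteq V$, and may use all of $V$ in its queries. The target is some $t\in C$.

In the LBD model a query is a vertex $p$. The answer is $SUCCESS$ if $d(p,t)\le\epsilon$. Otherwise it is any number within $\delta$ of $d(p,t)$.

In the RD model a query is a pair $(p,p')$. The answer is $SUCCESS$ if $p'=t$. Otherwise it tells which of $p,p'$ is closer to $t$, or that they are tied.

A *candidate* is a concept consistent with all the answers so far.

### 2.1 Measures of Complexity

$LBD_{\epsilon,\delta}(C)$ and $RD(C)$ denote the least number of queries that guarantees $SUCCESS$. We count queries only. We omit subscripts that are zero, and write $G$ in place of $C$ when $C=V$. Two exact distances settle a comparison, so $LBD(C)\le 2RD(C)$ [FB].

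**Definition 1** *A set $A\subseteq C$ is $(\epsilon,w)$-uniform if, for every vertex $p$, one element of $A$ can be removed so that the distances from $p$ to the others exceed $\epsilon$ and lie in an interval of length $w$. The largest size of such a set is $U_{\epsilon,w}(C)$.*

We add the condition on $\epsilon$ to the definition of [FB] so that one query cannot succeed for several elements. For $\epsilon=w=0$ the two definitions agree.

**Definition 2** *A set $A\subseteq C$ is additively uniform if there is $\beta:A\to\mathbb R$ such that, for every vertex $p$, the number $d(p,a)-\beta(a)$ is the same for all but at most one $a\in A$. The largest size of such a set is $W(C)$.*

### 2.2 Excluded Minors

By Mader's theorem [Ma], if $G$ excludes a fixed minor, there is an integer $\rho\ge1$, depending only on that minor, such that every $m$-vertex simple minor of $G$ has at most $\rho m$ edges. **All implied constants depend only on $\rho$.** We put $k=2\rho+1$. Then $K_{k,k}$ is not a minor of $G$.

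## 3 General Bounds on the Number of Queries

The first inequality below is the uniform set bound of [FB]. The second has the same proof.

**Theorem 1** *In every graph, $LBD_{\epsilon,\delta}(C)\ge U_{\epsilon,2\delta}(C)$ and $RD(C)\ge W(C)/3$.*

**Proof** Given an $(\epsilon,2\delta)$-uniform set, the teacher answers with the midpoint of the interval. This excludes at most one element of the set. Given an additively uniform set, it answers $(p,p')$ by comparing the common values at $p$ and at $p'$. This excludes at most the two exceptional elements and $p'$. While an element survives, the student has not succeeded for that target. □

Our students work in rounds.

**Lemma 1** *Let $1\le u'\le|C|$, let $u=\max(u',u_0)$ for a sufficiently large constant $u_0$, and let $\eta=u^{-1/2}$. Suppose that for every set $S$ of candidates the student can play one of the following rounds.*

1. *A short round: one query, which succeeds or leaves at most $(1-\eta)|S|$ candidates.*
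2. *A long round: $O(u)$ queries, which succeed or leave $O(\eta)|S|$ candidates.*

*Then $O(\Phi(u',|C|))$ queries suffice.*

**Proof** An unsuccessful short round lowers $\ln|S|$ by at least $\eta\ge(\ln u)/u$. An unsuccessful long round lowers it by at least $(\ln u)/4$. The target always remains a candidate. Hence the total number of queries is $O(u+u\ln|C|/\ln u)=O(\Phi(u',|C|))$. □

## 4 Learning a Vertex in a Minor-Free Graph

### 4.1 Packing and Covering

The two lemmas of this subsection adapt known methods, and we prove them in the form we need. Linear packing-covering bounds for balls in minor-free graphs are due to Bousquet et al. [BCE]. For the contraction of Voronoi cells see also [BC] and [ZCZ]. The sampling argument is that of Clarkson and Shor [CS], and the halving argument is that of Varadarajan [Va] and Chan et al. [CGK].

A *site* $i$ is a vertex $x_i$ together with a real offset $\beta_i$. Several sites may share a vertex. Given finitely many sites, each vertex $p$ ranks them by increasing $d(p,x_i)-\beta_i$, with ties broken by one fixed order. A *front* is an initial segment of the ranking of some vertex. The intersection of a front with a subset of the sites is a front of that subset.

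**Lemma 2**

1. *Among $m$ sites, at most $\rho m$ pairs are fronts.*
2. *Let $\nu$ be a probability measure on the sites and $\theta>0$. Two independent random sites lie in a common front of measure at most $\theta$ with probability at most $8\rho\theta$.*

**Proof** If $p$ ranks $i$ before $j$, then so does every vertex on a shortest path from $p$ to $x_i$, by the triangle inequality. Let the *cell* of $i$ consist of the vertices that rank $i$ first. A nonempty cell is therefore connected and contains $x_i$.

Suppose $\{i,j\}$ is a front at $p$. Then the shortest paths from $p$ to $x_i$ and to $x_j$ stay inside the two cells. If both cells are nonempty, they are adjacent. Contracting the cells shows that there are at most $\rho$ such pairs per nonempty cell. If the cell of $i$ is empty, then $x_i$ lies in the cell of $j$, so $i$ determines $j$. This proves part 1.

For part 2 we may assume $\theta\le1/2$. Let $\pi$ be the probability in question. Draw $m=\lceil1/\theta\rceil+1$ independent sites, treating repetitions as distinct sites. Suppose two given draws lie in a front of measure at most $\theta$. With probability at least $(1-\theta)^{m-2}\ge1/4$ no other draw lies in that front, and then the two form a front of the sample. By part 1, $\binom m2\pi/4\le\rho m$. Hence $\pi\le8\rho\theta$. □

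**Lemma 3** *Let $S\subseteq V$, let $\alpha,\beta$ be real functions, and suppose that the sets*

$$K_t=\{p:\ d(p,t)\le\alpha(p)+\beta(t)\},\qquad t\in S,$$

*are nonempty. If at most $u$ of them are pairwise disjoint, then some set of $O(u)$ vertices meets all of them.*

**Proof** Let $\nu$ be a probability measure on $S$ and let $\theta=\max_p\nu\{t:p\in K_t\}$. The sets $\{t:p\in K_t\}$ are fronts, so two random sets $K_t$ intersect with probability at most $8\rho\theta$. In a graph of independence number at most $u$, two independent samples from any distribution are equal or adjacent with probability at least $1/u$ [MS]. Thus $\theta\ge1/(8\rho u)$ for every $\nu$.

By linear programming duality, there are a multiset $Y$ of vertices and an integer $\kappa\ge1$ such that every $K_t$ contains at least $\kappa$ elements of $Y$ and $|Y|/\kappa\le8\rho u$. Regard the elements of $Y$ as sites with offsets $\alpha$. Let $F_t$ be the first $\kappa$ of them in the ranking of $t$. Then $F_t\subseteq K_t$.

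We claim that there are at most $|Y|(8\rho\kappa+1)^k$ different sets $F_t$. Apply lemma 2(2) to the uniform measure on any nonempty $Y'\subseteq Y$. It shows that some $y\in Y'$ shares a set $F_t$ with at most $8\rho\kappa$ elements of $Y'$. By lemma 2(1), fronts shatter no set of more than $k$ sites. By the Sauer–Shelah lemma, at most $(8\rho\kappa+1)^k$ sets $F_t\subseteq Y'$ contain $y$. Starting from $Y'=Y$ and repeatedly deleting such a $y$ proves the claim.

Now keep each element of $Y$ independently with probability $1/2$. Then restore every $F_t$ that retained fewer than $\kappa/2-\kappa^{2/3}$ elements. By Hoeffding's inequality, a given $F_t$ is restored with probability at most $\exp(-2\kappa^{1/3})$. If $\kappa$ exceeds a suitable constant, some outcome therefore has size at most $(1/2+\kappa^{-1/3})|Y|$. Replace $Y$ by this outcome and $\kappa$ by $\lceil\kappa/2-\kappa^{2/3}\rceil$.

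This step multiplies $|Y|/\kappa$ by at most $1+O(\kappa^{-1/3})$. Repeat it until $\kappa$ is bounded. Since $\kappa$ decreases geometrically, the product of the factors is bounded, and we end with $|Y|=O(u)$. □

### 4.2 Few Targets Are Ever Too Far

Let $g:V\to\mathbb R$ be 1-Lipschitz and let $\beta$ be a real function. Define

$$\lambda(s,p)=d(s,p)+g(p)-g(s),\qquad e_t(p)=d(p,t)-g(p)-\beta(t),\qquad R_t=\{p:e_t(p)<0\}.$$

We think of $e_t(p)$ as the excess of $d(p,t)$ over its typical value. The function $\lambda(s,\cdot)$ is nonnegative, and it does not decrease along a shortest path from $s$. The triangle inequality reads

$$e_t(s)\le\lambda(s,p)+e_t(p),\tag{1}$$

with equality exactly when $p$ is on a shortest path from $s$ to $t$. In particular, $R_t$ contains all shortest paths from its vertices to $t$, so it is connected.

**Lemma 4** *Let $s_1,\dots,s_k$ and $t_1,\dots,t_k$ be vertices with $0\le e_{t_j}(s_i)\le w$ for all $i,j$. Let $P_{ij}$ be a shortest path from $s_i$ to $t_j$. Its head is the part where $\lambda(s_i,\cdot)\le w$, and its tail is the rest.*

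1. *If $p\in P_{ij}\cap P_{i'j'}$, then $\lambda(s_{i'},p)\le\lambda(s_i,p)+w$.*
2. *Suppose that the tails of $P_{ij}$ and $P_{i'j'}$ are disjoint whenever $j\ne j'$. Then the head of some $P_{ij}$ contains a vertex $p$ with $\lambda(s_{i'},p)\le2w$ for some $i'\ne i$.*

**Proof** For part 1, two applications of (1) give

$$\lambda(s_{i'},p)=e_{t_{j'}}(s_{i'})-e_{t_{j'}}(p)\le w-e_{t_{j'}}(s_i)+\lambda(s_i,p)\le w+\lambda(s_i,p).$$

Suppose the conclusion of part 2 fails. By part 1, a vertex in the head of $P_{ij}$ lies on no $P_{i'j'}$ with $i'\ne i$. If it lies on $P_{ij'}$, it is in the head of that path too. So heads avoid tails, and heads with different indices $i$ are disjoint. The vertex $t_j$ lies on all the paths $P_{1j},\dots,P_{kj}$, so it belongs to their tails.

For each $i$, contract the union of the heads starting at $s_i$. For each $j$, contract the union of the tails ending at $t_j$. This gives a $K_{k,k}$ minor, a contradiction. □

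The next lemma exchanges two quantifiers. If at each vertex most targets are typical, then most targets are not too far from any vertex.

**Lemma 5** *Let $\mu$ be a finite measure on $V$. Suppose that for every vertex $p$,*

$$\mu\{t:e_t(p)<0\}\le\eta\qquad\text{and}\qquad\mu\{t:e_t(p)>w\}\le\eta .$$

*Then the set $B=\{t:\ e_t(s)>3w\text{ for some vertex }s\}$ has measure at most $10\rho k^2\eta$.*

**Proof** Suppose not. Let $\nu$ be $\mu$ conditioned on $B$, and let $\theta=\eta/\mu(B)<1/(10\rho k^2)$. For $t\in B$ choose $s(t)$ with $e_t(s(t))>3w$, and put

$$D_t=\{p:\lambda(s(t),p)\le2w\}.$$

By (1), $p\in D_t$ implies $e_t(p)>w$. So for each $p$, the set $\{t:p\in D_t\}$ has $\nu$-measure at most $\theta$. It is a front for the sites $s(t)$ with offsets $g(s(t))$. Likewise, $\{t:p\in R_t\}$ has $\nu$-measure at most $\theta$, and it is a front for the sites $t$ with offsets $\beta(t)$.

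Draw $b_1,\dots,b_k,t_1,\dots,t_k$ independently from $\nu$, and put $s_i=s(b_i)$. Consider the following three conditions:

- the sets $D_{b_i}$ are pairwise disjoint;
- the sets $R_{t_j}$ are pairwise disjoint;
- $0\le e_{t_j}(s_i)\le w$ for all $i,j$.

By lemma 2 and the hypothesis, the probability that one of them fails is at most $2\binom k2\cdot8\rho\theta+2k^2\theta<1$. Fix an outcome for which all three hold.

On the tail of $P_{ij}$ we have $e_{t_j}(p)=e_{t_j}(s_i)-\lambda(s_i,p)<0$, so this tail lies in $R_{t_j}$. Lemma 4(2) now gives a vertex in two of the sets $D_{b_i}$, a contradiction. □

### 4.3 Upper Bounds

**Theorem 2** *If $G$ excludes a fixed minor, then for all edge lengths, all $C\subseteq V$ and all $\epsilon,\delta\ge0$,*

$$LBD_{\epsilon,\delta}(C)=O\big(\Phi(U_{\epsilon,8\delta}(C),|C|)\big).$$

**Proof** We use lemma 1 with $u'=U_{\epsilon,8\delta}(C)$. Let $w=2\delta$, and let $\mu$ be the uniform probability measure on the candidates $S$.

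Suppose that for some vertex $p$, every interval of length $w$ contains $d(p,t)$ with probability at most $1-\eta$. Then querying $p$ is a short round.

Otherwise, let $g(p)$ be the $(\lfloor\eta|S|\rfloor+1)$-st smallest of the numbers $d(p,t)$, $t\in S$. This function is 1-Lipschitz, and

$$\mu\{t:d(p,t)<g(p)\}\le\eta<\mu\{t:d(p,t)\le g(p)\}.$$

An interval of probability greater than $1-\eta$ must contain a value that is at most $g(p)$. Hence $\mu\{t:d(p,t)>g(p)+w\}\le\eta$. Lemma 5, with $\beta=0$, gives a set $B$ of measure $O(\eta)$ such that $d(p,t)\le g(p)+3w$ for all $t\in S\setminus B$ and all $p$.

For $t\in S\setminus B$, let

$$K_t=\{p:\ d(p,t)<g(p)-w\ \text{ or }\ d(p,t)\le\epsilon\}.$$

This set contains $t$. As $V$ is finite, it has the form $\{p:d(p,t)\le\alpha(p)\}$ for a function $\alpha$ independent of $t$.

Suppose the sets $K_t$, $t\in A$, are pairwise disjoint. Then from each $p$, all elements of $A$ but one are at a distance that exceeds $\epsilon$ and lies in $[g(p)-w,\,g(p)+3w]$. So $A$ is $(\epsilon,8\delta)$-uniform, and $|A|\le u$. By lemma 3, some $O(u)$ vertices meet all the sets $K_t$. The student queries these vertices.

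Assume that no answer is $SUCCESS$. If some query $p$ receives an answer below $g(p)-\delta$, every remaining candidate has $d(p,t)<g(p)$, so at most $\eta|S|$ remain. If there is no such answer, then no queried vertex lies in $K_t$ for a remaining candidate $t\notin B$. Since the queries meet every $K_t$, only elements of $B$ remain. In both cases we have played a long round. □

The size of $C$ can be replaced by its entropy. As in [FB], let $DIM(C,r)$ be the least number of balls of radius $r$ that cover $C$.

**Corollary 3** *If $G$ excludes a fixed minor and $\delta\le\epsilon$, then*

$$LBD_{\epsilon,\delta}(C)=O\big(\Phi(U_{\epsilon-\delta,16\delta}(C),\,DIM(C,\delta/2))\big).$$

**Proof** Let $C'$ be a maximal subset of $C$ whose pairwise distances exceed $\delta$. Then $|C'|\le DIM(C,\delta/2)$, and the target is within $\delta$ of some $t'\in C'$. Until $SUCCESS$ occurs, the answers are legal unsuccessful answers of an $(\epsilon-\delta,2\delta)$-teacher for $t'$. Apply theorem 2 to $C'$. □

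### 4.4 Lower Bounds

**Example** Theorem 2 is tight. Let $C$ be the set of leaves of a full $u$-ary tree of depth $D$, where $u\ge2$. If $A$ is uniform, a query at the root of a subtree shows that the subtree contains at most one element of $A$ or misses at most one. For $|A|\ge4$, a lowest subtree of the second kind gives $|A|\le u+1$. So $U(C)\le u+1$.

The teacher keeps a current node, initially the root. On each query it discards the branch below that node, if any, that contains the query. The leaves of the other branches all give the same answer. After $u-1$ queries it moves to a surviving child. Thus $LBD(C)\ge(u-1)D=\Omega(\Phi(u,|C|))$.

The assumption of theorem 2 cannot be weakened, even if we allow larger constant factors in $\epsilon$ and $\delta$.

**Theorem 4** *Let $\mathcal G$ be a family of connected graphs that excludes no minor. For all $K\ge1$ and $N\ge4$ there are $G\in\mathcal G$, edge lengths, $\delta>0$ and a class $C$ of size $N$ with*

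$$U_{0,K\delta}(C)\le3\qquad\text{and}\qquad LBD_{K\delta,\delta}(C)\ge N/2 .$$

**Proof** Let $H$ be the clique on $N$ vertices with each edge subdivided once. Choose $G\in\mathcal G$ with an $H$ minor, and extend the branch sets to a partition of $V$. Put $\delta=1/(2K)$.

Give length 1 to the edges that represent edges of $H$, and length 10 to the other edges between branch sets. Make the edges inside branch sets so short that all distances are within $\delta/2$ of the corresponding distances in $H$. Let $C$ contain one vertex from the branch set of each clique vertex.

For any two concepts, some vertex is at distance about 1 from them and about 3 from all the others. So no four concepts form a $(0,1/2)$-uniform set. The teacher answers 2 in the branch sets of clique vertices, and 3 elsewhere. Each answer excludes at most two concepts. □

## 5 Learning By Relative Distances

From now on all edges have length 1, as in [FB].

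Let $g$ be an integer-valued 1-Lipschitz function. A path is *descending* if $g$ drops by 1 at each step. We say that $p$ is *below* $s$, and $s$ is *above* $p$, if there is a descending path from $s$ to $p$, possibly of length zero. This is equivalent to $\lambda(s,p)=0$. By (1),

$$p\text{ is below }s\quad\Longrightarrow\quad e_t(s)\le e_t(p)\ \text{ for all }t.\tag{2}$$

A *sink* is a vertex with no other vertex below it.

### 5.1 When No Comparison Splits the Candidates

Throughout this subsection $G$ excludes a fixed minor, and $\eta$ is smaller than a suitable constant. We fix a probability measure $\mu$ on targets such that, for every pair $p,p'$, the sign of $d(p,t)-d(p',t)$ takes one value with probability at least $1-\eta$. Call this value the *majority outcome*.

Any three majority outcomes hold together for some $t$. Hence they define a total preorder on $V$. Number its classes $0,1,2,\dots$ from closest to farthest, and let $g(p)$ be the number of the class of $p$. We call $g(p)$ the *level* of $p$.

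The function $g$ is 1-Lipschitz. Indeed, if a level lay strictly between those of adjacent vertices, their distances to some $t$ would differ by at least 2.

Choose a vertex $s_r$ on each level $r$, starting from the top. Unless $s_r$ is a sink, take $s_{r-1}$ to be a neighbor of $s_r$. Put $v=s_0$, and define $e_t$ and $R_t$ with $\beta(t)=d(v,t)$, so that $e_t(v)=0$. We use three facts.

**(i)** *For each $p$, we have $e_t(p)=e_t(s_{g(p)})$ outside a set of measure $\eta$.* This is the majority outcome for the pair.

**(ii)** *For each $r\ge1$, we have $e_t(s_r)=e_t(s_{r-1})$ outside a set of measure $3\eta$.* Some edge joins levels $r-1$ and $r$. Under the majority outcome its lower end is closer by exactly 1, so $e_t$ agrees on its ends. Now use (i) twice.

**(iii)** *If $\lambda(q,p)>0$, the targets $t$ for which $p$ is on a shortest path from $q$ to $t$ have measure at most $\eta$.* A fixed shortest path from $q$ to $p$ has a step from some $x$ to some $y$ with $g(y)\ge g(x)$. All these targets are closer to $y$ than to $x$, which is not the majority outcome.

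**Lemma 6** *Let $q_1,\dots,q_k$ be vertices, and let $T$ be a set with $\mu(T)>4\rho k^3\eta$. Suppose that $e_t(q_1)=\dots=e_t(q_k)$ for each $t\in T$. Then there are $i\ne i'$, a target $t\in T$ and a vertex $p$ below both $q_i$ and $q_{i'}$ such that $e_t(p)=e_t(q_i)$.*

**Proof** The set in (iii) is a front at $p$ for the sites $t$ with offsets $d(q,t)$. Draw $t_1,\dots,t_k$ independently from $\mu$ conditioned on $T$. Call the draw bad if, for some $i$ and some $j\ne j'$, a vertex $p$ with $\lambda(q_i,p)>0$ lies on shortest paths from $q_i$ to both $t_j$ and $t_{j'}$. By lemma 2, this has probability at most $k\binom k2\cdot8\rho\eta/\mu(T)<1$. Fix a draw that is not bad.

We apply lemma 4 to the $q_i$ and the $t_j$ with $w=0$, after subtracting from each $e_{t_j}$ its common value on the $q_i$. Suppose that $p$ lies in the tails of $P_{ij}$ and $P_{i'j'}$. Part 1 gives $\lambda(q_i,p)=\lambda(q_{i'},p)$. By the equality case of (1), $p$ is also on a shortest path from $q_i$ to $t_{j'}$. Since the draw is not bad, $j=j'$.

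Part 2 therefore gives $p\in P_{ij}$ below both $q_i$ and $q_{i'}$, where $i'\ne i$. By (1), $e_{t_j}(p)=e_{t_j}(q_i)$. □

Fact (ii) allows new exceptions on every level, and there may be many levels. The next lemma shows that the exceptions do not accumulate.

**Lemma 7** *Outside a set of measure $O(\eta)$, every target $t$ satisfies $e_t(s_r)=0$ for all $r$.*

**Proof** Let $\tau(t)$ be the least $r$ with $e_t(s_r)\ne0$, or $\infty$ if there is none. Then $\tau\ge1$, and by (ii) each finite value of $\tau$ has measure at most $3\eta$. Put

$$M=k^2,\qquad J=\rho M+1,\qquad c=4\rho M^2+MJ+4\rho k^3 .$$

Suppose that $\mu\{\tau<\infty\}\ge(J+k)(c+3)\eta$. Starting from level 1, we can then form $J+k$ consecutive intervals of levels, called *windows*, each of which contains $\tau(t)$ with probability between $c\eta$ and $(c+3)\eta$. We will construct a simple minor with $M$ vertices and $J>\rho M$ edges, which is impossible.

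*Step 1: avoiding sinks.* Suppose that $k$ distinct sinks have their levels in the windows. A set of targets of measure $1-O(\eta)$ has $\tau$ beyond the last window. By (i), a set of measure $1-O(\eta)$ thus has $e_t=0$ at all $k$ sinks. Lemma 6 gives a vertex below two distinct sinks, which is absurd.

So we can keep $J+1$ windows that contain the level of no sink. Let $r_1<\dots<r_{J+1}$ be their top levels, and let $B_j$ be the set of targets with $\tau$ in the $j$-th of them. For $t\in B_j$, the path $s_{r_j},\dots,s_{\tau(t)},s_{\tau(t)-1}$ is descending. By (2) and the definition of $\tau$,

$$e_t(s_{r_j})<0,\qquad e_t(s_{r_{j'}})=0\ \text{ for }j'<j\qquad(t\in B_j).\tag{3}$$

*Step 2: the vertices of the minor.* If $g(p)\le r_J$, then by (i) the front $\{z\in B_{J+1}:p\in R_z\}$ has measure at most $\eta$. Since $\binom M2\cdot8\rho/c<1$, lemma 2 provides $z_1,\dots,z_M\in B_{J+1}$ such that no vertex of level at most $r_J$ lies in two of the sets $R_{z_i}$.

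By (3), the connected set $R_{z_i}$ contains $s_{r_{J+1}}$. In particular $z_i\ne v$, because $e_v=\lambda(\cdot,v)\ge0$. By (1), $R_{z_i}$ also contains the second vertex of a shortest path from $v$ to $z_i$, and this vertex has level at most 1.

Follow a path in $R_{z_i}$ from this vertex towards $s_{r_{J+1}}$, and stop when it first reaches level $r_J$. Call the resulting path $Q_i$. The paths $Q_1,\dots,Q_M$ are disjoint. For each $j\le J$, choose a vertex $q_{ij}\in Q_i$ of level $r_j$.

*Step 3: the edges of the minor.* We build a graph $\Gamma$ on $\{1,\dots,M\}$, adding one edge for each $j=1,\dots,J$. Before stage $j$ it has at most $\rho M$ edges. By Turán's theorem it has an independent set $I$ of size $M/(2\rho+1)=k$.

Let $T$ consist of the $t\in B_j$ such that $e_t(q_{ij'})=e_t(s_{r_{j'}})$ for all $i\le M$ and $j'\le j$. By (i), $\mu(T)\ge(c-MJ)\eta>4\rho k^3\eta$. Apply lemma 6 to the vertices $q_{ij}$, $i\in I$. Using (3), we obtain distinct $i,i'\in I$, a target $t\in T$, and a vertex $p$ below $q_{ij}$ and $q_{i'j}$ with $e_t(p)<0$. Let $L_j$ be the union of descending paths from these two vertices to $p$. Add the edge $ii'$ to $\Gamma$. It is a new edge, since $I$ is independent.

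The set $L_j$ meets no third path $Q_l$. Otherwise (2) would put $q_{ij}$ or $q_{i'j}$ in $R_{z_l}$, contrary to step 2.

The set $L_j$ also avoids every earlier $L_{j'}$. Each vertex of $L_j$ is above $p$, so it has $e_t<0$ by (2). Each vertex of $L_{j'}$ is below some $q_{lj'}$, where $e_t=0$ by (3), so it has $e_t\ge0$.

Thus the sets $L_j$ supply disjoint connections between the paths $Q_i$, and $\Gamma$ is a minor of $G$. This is the desired contradiction. □

### 5.2 Upper Bounds

**Theorem 5** *If $G$ has unit edge lengths and excludes a fixed minor, then for every $C\subseteq V$,*

$$W(C)/3\ \le\ RD(C)\ \le\ O\big(\Phi(W(C),|C|)\big).$$

**Proof** The lower bound is theorem 1. For the upper bound we use lemma 1 with $u'=W(C)$. If $|S|\le u$, testing every candidate is a long round. If some comparison has no outcome shared by at least $(1-\eta)|S|$ candidates, it is a short round.

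Otherwise section 5.1 applies to the uniform measure $\mu$ on $S$. Restrict $\mu$ to the targets with $e_t(s_r)=0$ for all $r$. By (i), the restricted measure satisfies the hypothesis of lemma 5 with $w=0$. Also $\mu(\{v\})\le\eta$. By lemmas 7 and 5, there is a set $S_0\subseteq S\setminus\{v\}$ of measure $1-O(\eta)$ whose elements satisfy

$$e_t(s_r)=0\ \text{ for all }r,\qquad e_t(p)\le0\ \text{ for all }p .$$

For $t\in S_0$, the set $R_t=\{p:d(p,t)\le g(p)-1+d(v,t)\}$ contains $t$. Suppose the sets $R_t$, $t\in A\subseteq S_0$, are pairwise disjoint. Then at each $p$ we have $e_t(p)=0$ for all but at most one $t\in A$. So $A$ is additively uniform, and $|A|\le u$.

By lemma 3, some $O(u)$ vertices $p$ meet all the sets $R_t$, $t\in S_0$. The student compares each of them with $s_{g(p)}$. If some answer is not a tie, at most $\eta|S|$ candidates remain. If all the answers are ties, all of $S_0$ is excluded. This is a long round. □

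## 6 RD Vs. LBD

By theorems 2 and 5, comparing the models on a minor-free graph comes down to comparing $W$ with $U$. We take $C=V$, which is the setting of [FB].

### 6.1 Planar Graphs and Graphs of Bounded Genus

Planar graphs have no $K_{3,3}$ minor. By Euler's formula, graphs of Euler genus $\gamma$ have no $K_{3,2\gamma+3}$ minor.

**Lemma 8** *Fix $m\ge3$. If $G$ has no $K_{3,m}$ minor, then $W(G)=O(U(G))$, with a constant depending on $m$.*

**Proof** Let $A$ be additively uniform with offsets $\beta$. We may assume $|A|\ge m+6$. Let $g(p)$ be the common value of $d(p,a)-\beta(a)$. For any two vertices, some $a$ takes the common value at both. So $g$ is 1-Lipschitz, and after a shift of $\beta$ it is integer-valued. The sets $R_a$, $a\in A$, are connected and pairwise disjoint.

Suppose $q$ is a sink, $a\ne q$ and $e_a(q)=0$. By (1), every shortest path from $q$ to $a$ lies in $R_a$ from its second vertex on. Three sinks would therefore all be adjacent to at least $|A|-6$ sets $R_a$ that avoid them. This would give a $K_{3,m}$ minor, so there are at most two sinks.

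Remove from $A$ the at most four elements that are sinks or are exceptional at a sink. Every vertex is above a sink, so by (2) we now have $e_a\le0$ everywhere. Let $p\notin R_a$ be above a sink $q$. Then $e_a(p)=0=\lambda(p,q)+e_a(q)$, so $q$ is on a shortest path from $p$ to $a$. It follows that

$$d(p,x)=d(p,q)+d(q,x)\quad\text{for every }x\text{ on a shortest path from }q\text{ to }a.\tag{4}$$

Let $v$ be a sink of least level. Fix a shortest path from each sink to each $a$, and let $u_a\in R_a$ be the second vertex of the path from $v$. If $v$ is the only sink, (4) gives $d(p,u_a)=d(p,v)+1$ for all $p\notin R_a$. Then the vertices $u_a$ form a uniform set, and we are done.

Now let $v'$ be a second sink. Let $M_a\subseteq R_a$ be the union of the two fixed paths to $a$, without $v$ and $v'$. It is connected and adjacent to both sinks.

Every vertex $x$ on the path from $v$ to $a$ is above $v$. Indeed, $x$ is above some sink, so suppose it is above $v'$. We have

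$$d(x,v')\ge d(v',a)-d(x,a)=g(v')-g(v)+d(x,v)\ge d(x,v).$$

Hence $g(x)=g(v')+d(x,v')\ge g(v)+d(x,v)$, which means $\lambda(x,v)=0$.

Call $a$ *special* for a vertex $s$ if no shortest path from $s$ to $u_a$ contains $v$ or $v'$. We claim that each $s$ has at most $m^2$ special elements.

Let $a$ be special, and let $P$ be a shortest path from $s$ to $u_a$. Suppose $P$ meets $M_b$ at $x$, where $b\ne a$. Then $x\notin R_a$. The vertex $x$ is not above $v$, for otherwise (4) would reroute $P$ through $v$. So $x$ is above $v'$, and it lies on the path from $v'$ to $b$. Suppose $P$ later meets $M_{b'}$ at $x'$, where $b'\ne a,b$. For the same reason, $x'$ lies on the path from $v'$ to $b'$. Since $x\notin R_{b'}$, (4) reroutes the part of $P$ from $x$ to $x'$ through $v'$, which is impossible. Thus $P$ meets at most one set $M_b$ other than $M_a$.

Let $Z$ be one of the sets $M_b$, or a single vertex outside all of them and different from $v,v'$. Call another set $M_{b'}$ *visible* from $Z$ if a path in $G-\{v,v'\}$ joins them and has no inner vertex in any of the sets $M_c$, $c\in A$. Fewer than $m$ sets are visible from $Z$. Otherwise $v$, $v'$, and $Z$ together with the inner vertices of these paths, would form one side of a $K_{3,m}$ minor.

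If $s\in M_b$, every special $M_a$ equals $M_b$ or is visible from it. If $s$ is in no such set, every special $M_a$ is visible from $s$ or from a set visible from $s$. The claim follows.

The distance $d(v',u_a)$ takes at most three values, since all $u_a$ are neighbors of $v$. Keep a third of $A$ on which it has one value $\ell\ge1$. Then

$$d(s,u_a)\le h(s):=\min\{d(s,v)+1,\ d(s,v')+\ell\},$$

with equality unless $a$ is special for $s$. The set $K_a=\{s:d(s,u_a)\le h(s)-1\}$ contains $u_a$, and each vertex lies in at most $m^2$ of these sets. Meeting all of them thus takes $\Omega(|A|)$ vertices. By lemma 3, $\Omega(|A|)$ of them are pairwise disjoint. The corresponding vertices $u_a$ form a uniform set. □

**Theorem 6** *Fix $m\ge3$. Every $n$-vertex graph with unit edge lengths and no $K_{3,m}$ minor satisfies*

$$U(G)\ \le\ LBD(G)\ \le\ 2RD(G)\ \le\ O\big(\Phi(U(G),n)\big).$$

*In particular, $RD(G)=O(\Phi(LBD(G),n))$ on planar graphs and on graphs of bounded genus.*

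**Proof** Combine theorem 1, theorem 5 and lemma 8. The function $\Phi(u,n)$ increases with $u$, and $\Phi(cu,n)\le c\,\Phi(u,n)$ for $c\ge1$. □

**Example** Theorems 5 and 6 are tight on trees. Take a full $u$-ary tree of depth $D$, with $u\ge3$. Replace the edge from each node of depth $l$ to its $i$-th child by a path of length $i(u+1)^{D-l-1}$. The resulting tree $G$ has $n\le(u+1)^{2D}$ vertices. The subtrees rooted at sibling nodes now occupy disjoint intervals of distances from the root.

A distance query at the root reveals the target's depth. The original nodes whose subtrees contain a vertex of that depth lie on one path. A query at the last of these nodes reveals where the route to the target leaves that path. At most $u$ candidates remain. The neighbors of the root form a uniform set, so $u\le LBD(G)\le u+2$.

Against comparisons, the teacher of section 4.4 discards at most two branches per query. Hence $RD(G)\ge D\lfloor(u-1)/2\rfloor=\Omega(\Phi(u,n))$.

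### 6.2 An Exponential Gap

**Theorem 7** *For every $H\ge1$ there is a graph $G$ with unit edge lengths, treewidth at most 4 and $n=\Theta(4^HH)$ vertices such that*

$$LBD(G)\le4H+6\qquad\text{and}\qquad RD(G)\ge2^H/3 .$$

**Proof** Put $L=H+1$. Take two copies of the full binary tree of depth $H$, with roots $x,y$ and corresponding leaves $x_i,y_i$, $1\le i\le2^H$. Join $x_i$ to $y_i$ by a path $P_i$ of length $2L+2iL$, with midpoint $a_i$. Let $u_i$ and $u_i'$ be the vertices of $P_i$ at distance $L$ from $x_i$ and from $y_i$, respectively. So far the graph is series-parallel.

Now add the edges $yu_i$ and $xu_i'$ for all $i$. Every new edge contains $x$ or $y$, so the treewidth is at most 4.

*The lower bound.* Let $s\notin P_i$. A route from $s$ to $a_i$ that enters $P_i$ for the last time at $x_i$ has length at least

$$d(s,x)-H+L+iL=d(s,x)+1+iL .$$

The same holds for $y_i$, with $y$ in place of $x$. The only other entrances are the edges $xu_i'$ and $yu_i$. Therefore

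$$d(s,a_i)=\min\{d(s,x),d(s,y)\}+1+iL .$$

The paths $P_i$ are disjoint, so the midpoints form an additively uniform set. Theorem 1 gives $RD(G)\ge2^H/3$.

*The upper bound.* Let $X$ be the tree formed by the binary tree at $x$ and the halves of the paths $P_i$ from $x_i$ to $a_i$. Define $Y$ symmetrically. Call a vertex *central* if it lies on some $P_i$ within $H$ steps of $a_i$. We claim that for every non-central $t\in X$, the path in $X$ is the unique shortest path from $x$ to $t$.

In $G-\{x,y\}$, a neighbor of $x$ and a neighbor of $y$ are at distance at least $2L-2$. So $d(x,y)\ge2L$. Any other path from $x$ to $t$ enters $X$ for the last time either through an edge $yu_j$ or at a midpoint $a_j$.

In the first case it reaches $u_j$ after at least $2L+1$ steps, whereas $u_j$ has depth $2L-1$ in $X$. In the second case it reaches $a_j$ after at least $jL+1$ steps. Since $t$ is not central, it continues for $L$ further steps, to a vertex of depth $jL+L-1$ in $X$. In neither case is it a shortest path. This proves the claim.

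The student queries $x$ and walks down the binary tree. At each node it queries both children and moves to a closer one. At the leaf $x_i$ that it reaches, it queries the vertex of $P_i$ at the reported distance from $x_i$, if there is one. By the claim, these $2H+2$ queries find every non-central target in $X$. The same procedure from $y$ finds every non-central target in $Y$.

If both procedures fail, the target is $z\le H$ steps from some $a_i$. Then $\min\{d(x,t),d(y,t)\}=1+iL-z$. This number is already known, and it determines $i$ and $z$. Two more queries finish. □

**Remark** The gap is never more than exponential: every graph with unit edge lengths has $RD(G)=O(3^{LBD(G)}\log n)$.

To see this, note that a distance query takes at most three values on the neighbors of a vertex, and succeeds for at most one of them. So all degrees are less than $3^{LBD(G)}$. Now use the median rule of [EKS]. Let $p$ minimize the sum of distances to the candidates, and ask $(p',p)$ for every neighbor $p'$ of $p$. Unless $p$ is the target, some $p'$ is reported to be closer. By the choice of $p$, at most half of the candidates agree with that answer.

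Our RD results assume an exact teacher. We do not know whether theorem 5 has an analogue when near-ties may be answered arbitrarily.
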